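# Locating the Fixed Point in the Steady State of Nonsmooth Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mean operator of constant-stepsize stochastic approximation (SA) has a kink at its fixed point, the stationary mean can miss that point by order $\sqrt\alpha$. We ask whether the stationary law at a single stepsize still determines the fixed point at this scale, with the operator and the noise unknown. It does. For contractive SA with Markovian multiplicative noise and any long-run covariance, the normal quantile plot of each projection of the steady-state limit has two asymptotes, and both pass through the fixed point. We prove this nonasymptotically. At normal score $z$, the scaled quantile overshoots its asymptote by $O(\log z/z)$ and falls short of it by $O(z^{-1/3})$, up to a finite-stepsize error that is $O(\sqrt\alpha z^2)$ under a quadratic remainder condition. All three orders are attained. Two quantiles then recover the fixed point with error $O(\alpha^{4/7})$, improving to $\widetilde O(\alpha^{2/3})$ for asynchronous Q-learning. No stable statistic of a fixed range of quantiles removes the $\sqrt\alpha$ error. For Q-learning with ties, we identify both slopes, give a necessary and sufficient condition for $\sqrt\alpha$ bias, and find the exact Airy-type correction to the lower tail.

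## 1 Introduction

Stochastic approximation computes the fixed point $\theta^*$ of an operator $\mathcal T$ that can be evaluated only with noise. With a constant stepsize $\alpha$ and a Markov chain of data $\{x_t\}$ with stationary law $\mu$, the recursion is

$$\theta_{t+1}=\theta_t+\alpha\big(\widetilde{\mathcal T}(x_t,\theta_t)-\theta_t\big),\qquad \mathcal T(\theta)=\mathbb E_{x\sim\mu}\widetilde{\mathcal T}(x,\theta).\tag{1}$$

Its stationary iterate $\theta_\infty^{(\alpha)}$ fluctuates at scale $\sqrt\alpha$. Zhang and Xie [1], extending the i.i.d. theory of [2], prove that

$$Y_\infty^{(\alpha)}:=(\theta_\infty^{(\alpha)}-\theta^*)/\sqrt\alpha$$

has a limit $Y_\infty$ when $\mathcal T$ is a contraction with one-sided directional derivatives at $\theta^*$. In the smooth case this limit is a centered Gaussian. At a kink, such as a tie between optimal actions in Q-learning, its mean can be nonzero. Both papers remove the resulting bias by comparing runs at several stepsizes.

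Figure 1 of [1] shows a cloud of stationary iterates, with a star marking the fixed point. If the star were erased, could it be restored from the cloud alone?

**Question 1.** Given the stationary law at one stepsize, and no knowledge of the operator or the noise, can $\theta^*$ be located to within $o(\sqrt\alpha)$? In particular, can one steady-state limit be a nonzero translate of another?

**Question 2.** What is the shape of the limit for Q-learning with ties, and does this shape reveal whether the mean is biased?

### 1.1 The Normal Quantile Plot

Fix $v\in\mathbb R^d$, and let $\Phi$ be the standard normal distribution function. Define

$$\varphi_\alpha(z):=\inf\{y:\mathbb P(v^\top Y_\infty^{(\alpha)}\le y)\ge\Phi(z)\},$$

and define $\varphi$ likewise from $Y_\infty$. An observer of the stationary law sees only the unscaled quantiles

$$Q_\alpha(z)=v^\top\theta^*+\sqrt\alpha\,\varphi_\alpha(z).$$

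For a smooth operator, $\varphi$ is a line through the origin. We show that a kink can bend and displace the middle of this plot, but cannot displace its asymptotes.

### 1.2 Our Contributions

**Asymptotes of the Steady State.** Theorem 1 compares $\varphi_\alpha$ with two lines through the origin, for $|z|$ up to a constant times $\alpha^{-1/2}$. It follows that distinct steady-state limits are never translates of each other. It also follows that a biased projection must be asymmetric, which is a necessary condition of the kind requested in the conclusion of [1].

**Recovery from One Stepsize.** The statistic $2Q_\alpha(z)-Q_\alpha(2z)$ cancels the unknown slope and retains the intercept (Corollary 2). For Bellman-type operators, its dependence on $z$ is optimal among stable rules, up to a logarithm (Proposition 1).

**Applications to Q-Learning.** For nonnegative $v$, the plot is convex. Its extreme slopes are the largest and smallest standard deviations produced by time-varying optimal policies. The leading bias vanishes exactly when they agree (Theorem 2). The lower tail has a $z^{-1/3}$ correction exactly when the minimum-variance policy randomizes (Theorem 3).

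| | Nonsmooth theory in [1, 2] | This paper |
|---|---|---|
| Limit law | Existence and universality | Both asymptotes, with sharp remainders |
| Removing the $\sqrt\alpha$ error | At least two stepsizes | One stationary law |
| Q-learning bias | Nonzero under ties and positive definite covariance | Exact criterion for any covariance |

### 1.3 Related Approaches to Steady-State Tails

Wasserstein approximations and tail bounds with additive error are available when the limit is Gaussian [1, 3, 4]. The Edgeworth expansion for Q-learning in [5] assumes unique optimal actions. Large and moderate deviation theory [6, 7] identifies tail exponents through control problems, and our slopes have this classical form. However, such principles locate a quantile only to within $o(z)$, which cannot detect a translation. Question 1 requires precision $o(1)$.

The closest precedent is in Gaussian process theory. For the norm of a Gaussian vector in a separable Banach space, Talagrand [8] showed that the upper quantiles approach a line through the origin; see also [9]. We take that idea from this literature. Our functional need not be convex and our noise is neither Gaussian nor independent. We also obtain sharp remainders, using the Markov structure of the dynamics.

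The proofs draw on Poisson equations [10], Davies' weighted energy method [11], Krylov's mollification of Bellman inequalities [12], controlled changes of measure [13], and Ehrhard's inequality [14]. Airy asymptotics for confined Brownian motion appear in [15, 16]. Writing the Q-learning error through switching policies is standard [17, 18], and Lee [18] treats its positive and negative parts separately in finite-time bounds.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\bar\Phi=1-\Phi$. The constants $C,c>0$, and those hidden in $\lesssim$ and $O(\cdot)$, may depend on the problem and on $v$. They do not depend on $\alpha,z,p,\lambda$ or time. We call $z$ *admissible* if $z_0\le z\le c\alpha^{-1/2}$, where $z_0$ is sufficiently large and $c$ is sufficiently small.

### 1.5 Organization of the Paper

Section 2 gives the setting. Section 3 answers Question 1, and Section 4 answers Question 2. Detailed proofs are in the appendices.

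## 2 Problem Setup

**Assumption 1 (Contraction).** The map $\mathcal T$ is a $\gamma$-contraction in some norm $|\cdot|_c$, with $\gamma\in(0,1)$. We put $\kappa=1-\gamma$.

**Assumption 2 (Noise and Operator Regularity).** The chain $\{x_t\}$ has kernel $P$ on a standard Borel space, and $\sup_x\|P^t(x,\cdot)-\mu\|_{\rm TV}$ decays geometrically. The maps $\widetilde{\mathcal T}(x,\cdot)$ are Lipschitz uniformly in $x$, and $h(x):=\widetilde{\mathcal T}(x,\theta^*)-\theta^*$ is bounded.

**Assumption 3 (Directional Differentiability).** For every $y$, the limit $H(y):=\lim_{\epsilon\downarrow0}(\mathcal T(\theta^*+\epsilon y)-\theta^*)/\epsilon$ exists.

These are the Markovian hypotheses of [1]. As there, we suppose that $(x_t,\theta_t)$ has an invariant law for small $\alpha$. We fix any such law, and use neither uniqueness nor a rate of convergence to it.

The map $H$ is a positively homogeneous $\gamma$-contraction. Set $b(y)=H(y)-y$ and

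$$\omega(\epsilon):=\sup_{0<|y|_c\le\epsilon}\frac{|\mathcal T(\theta^*+y)-\theta^*-H(y)|_c}{|y|_c}.$$

The difference quotients of $\mathcal T$ are equicontinuous, so $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$.

Let $\Sigma=SS^\top$ be the long-run covariance of $h(x_t)$, where $S\in\mathbb R^{d\times r}$ has full column rank. We allow $r<d$. The slopes are

$$\sigma_\pm:=\sup\Big\{\pm v^\top y(T):\ T>0,\ \dot y=b(y)+Su,\ y(0)=0,\ \int_0^T|u|^2\le1\Big\}.\tag{2}$$

We say that $(H,v)$ is of *Bellman type* if $v\ge0$ and $H$ is order preserving with convex coordinates.

## 3 Asymptotes of the Steady State

**Theorem 1 (Two-Sided Quantile Bound).** *Under Assumptions 1–3, there are constants $C,C_0,c>0$ with the following property. Put*

$$\Delta_\alpha(z):=\sqrt\alpha z^2+z\,\omega(C_0\sqrt\alpha z).$$

*Then, for $2\le z\le c\alpha^{-1/2}$,*

$$-C\big(z^{-1/3}+\Delta_\alpha(z)\big)\ \le\ \varphi_\alpha(z)-\sigma_+z\ \le\ C\Big(\frac{\log z}{z}+\Delta_\alpha(z)\Big).\tag{3}$$

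*The same bounds hold for $-\varphi_\alpha(-z)-\sigma_-z$. If $(H,v)$ is of Bellman type, then $z^{-1/3}$ may be replaced by $\log z/z$ in the bound for $\varphi_\alpha(z)-\sigma_+z$.*

There is no constant term in (3), even when $\mathbb E\,v^\top Y_\infty\ne0$.

**Corollary 1 (Identifiability).** *Under Assumptions 1–3, $\varphi(z)-\sigma_\pm z\to0$ as $z\to\pm\infty$. Consequently:*

1. *If projections of two steady-state limits have laws that differ by a translation, that translation is zero. The two problems may have different operators, noises and dimensions.*
2. *If $v^\top Y_\infty$ is symmetric about some point, then $\mathbb E\,v^\top Y_\infty=0$.*

*Proof.* Let $\alpha\downarrow0$ in Theorem 1 at continuity points of $\varphi$, and extend the bounds by monotonicity. A translation by $m$ adds $m$ to $\lim_{z\to\infty}[2\varphi(z)-\varphi(2z)]$, and this limit is zero for every problem. For item 2, apply item 1 to $v$ and $-v$. ∎

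**Sharpness of the Rates.** The order $z^{-1/3}$ is attained by Q-learning (Theorem 3). The orders $\log z/z$ and $\sqrt\alpha z^2$ are attained by examples with $\omega\equiv0$ in Appendix E.

### 3.1 Application: Recovering the Fixed Point

Let $\widehat\theta_\alpha(z):=2Q_\alpha(z)-Q_\alpha(2z)$. Applying Theorem 1 at $z$ and $2z$ gives the next result.

**Corollary 2 (Single-Stepsize Recovery).** *Under Assumptions 1–3, for every $z\ge2$,*

$$\limsup_{\alpha\downarrow0}\ \alpha^{-1/2}\,|\widehat\theta_\alpha(z)-v^\top\theta^*|\le Cz^{-1/3}.$$

*For Bellman type, the bound is $C\log z/z$.*

*Suppose also that $\omega(\epsilon)=O(\epsilon)$. Then $z=\alpha^{-3/14}$ gives $|\widehat\theta_\alpha(z)-v^\top\theta^*|=O(\alpha^{4/7})$. For Bellman type, $z=\alpha^{-1/6}\log^{1/3}(1/\alpha)$ gives error $O\big((\alpha\log(1/\alpha))^{2/3}\big)$.*

The same rule applies to smooth and nonsmooth operators. It must look far into the tail, as the following result shows.

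Call a real functional $\Psi$ of laws on $\mathbb R$ *$(K,z)$-stable* if it commutes with increasing affine maps and is $K$-Lipschitz in the supremum distance between normal quantile plots on $[-z,z]$. Medians and trimmed means are examples. The rule in Corollary 2 is $(3,2z)$-stable.

**Proposition 1 (Limits of Central Statistics).** *There is a universal $c>0$ such that the following holds for all $K,z\ge1$. For every $(K,z)$-stable $\Psi$, some two-dimensional problem of Bellman type with $\omega\equiv0$ satisfies*

$$\lim_{\alpha\downarrow0}\alpha^{-1/2}\big|\Psi(\mathcal L(v^\top\theta_\infty^{(\alpha)}))-v^\top\theta^*\big|\ge\frac{c}{Kz}.$$

The proof is in Appendix E. These results concern the information contained in the stationary law. Estimating $Q_\alpha(2z)$ by an empirical quantile takes roughly $e^{2z^2}$ independent samples, so we do not propose the rule as a cheaper substitute for stepsize extrapolation.

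### 3.2 Step 1: Reduction to a Homogeneous Functional

Let $\mathbb B$ be the space of vector-valued paths on $[0,\infty)$ with norm $\|w\|_{\mathbb B}=\int_0^\infty e^{-\kappa t}|w(t)|\,dt$. We interpret $w(t)$ as the total input during $[-t,0]$. By Lemma A.1, the problem

$$-\dot\xi_w=b(\xi_w-w),\qquad e^{-\kappa t}\xi_w(t)\to0\quad(t\to\infty)\tag{4}$$

has a unique solution. The state at time $-t$ is $y_w(t):=\xi_w(t)-w(t)$, and the *response* is $F(w):=\xi_w(0)$.

Put $G(w)=v^\top F(Sw)$ and $(\mathcal Iu)(t)=\int_0^tu$. Then $G$ is Lipschitz and positively homogeneous, and (2) becomes

$$\sigma_+=\sup\{G(\mathcal Iu):\|u\|_{L^2}\le1\}.\tag{5}$$

Take a two-sided stationary version of $(x_j,\theta_j)$, with natural filtration $\mathcal F_j$, and realize $Y_\infty^{(\alpha)}$ at time $0$. Let $\hat h=\sum_{k\ge0}P^kh$. The martingale differences $\hat h(x_j)-P\hat h(x_{j-1})$ have covariance $\Sigma$. They therefore equal $S\eta_j$, where the $\eta_j$ are bounded and have covariance $I_r$. Define

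$$W_\alpha(t):=\sqrt\alpha\sum_{j\le0:\ \alpha|j|<t}\eta_j .$$

**Proposition 2 (Reduction in the Tails).** *For admissible $z$,*

$$\mathbb P\Big(|Y_\infty^{(\alpha)}-F(SW_\alpha)|>C\big(z^{-1}+\Delta_\alpha(z)\big)\Big)\le Ce^{-z^2}.$$

*Moreover, $Y_\infty^{(\alpha)}$ converges in Wasserstein-2 distance to $Y_\infty=F(SB)$, where $B$ is a standard Brownian motion.*

This is a high-probability counterpart of the additive-noise reduction in [1]. It is proved in Appendix B.

### 3.3 Step 2: Matching Tail Bounds

Put $\delta_1(z)=\log z/z+\sqrt\alpha z^2$ and $\delta_2(z)=z^{-1/3}+\sqrt\alpha z^2$.

**Proposition 3 (Upper Bound).** *For admissible $z$, $\ \mathbb P\big(G(W_\alpha)>\sigma_+z+C\delta_1(z)\big)\le\frac12\bar\Phi(z)$.*

**Proposition 4 (Lower Bound).** *For admissible $z$, $\ \mathbb P\big(G(W_\alpha)\ge\sigma_+z-C\delta_2(z)\big)\ge2\bar\Phi(z)$. For Bellman type, $\delta_2$ may be replaced by $\delta_1$.*

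The upper bound, proved in Appendix C, uses the bounded divergence of a Lipschitz drift to obtain a polynomial prefactor in the Gaussian tail.

The lower bound, proved in Appendix D, keeps the noise in a tube around an optimal path. A tube of width $\epsilon$ costs $\epsilon^{-2}$ in log-probability, while an error $\epsilon$ in the endpoint costs $z\epsilon$. These balance at $\epsilon=z^{-1/3}$.

*Proof of Theorem 1.* For admissible $z$, we have $Ce^{-z^2}<\frac12\bar\Phi(z)$. Propositions 2–4 therefore give (3) for every version of the quantile. If $\Sigma=0$, Proposition 2 alone suffices. For $2\le z\le z_0$, use the moment bound (B.1) and enlarge $C$. Replacing $v$ by $-v$ gives the lower tail. ∎

## 4 Applications to Asynchronous Q-Learning

### 4.1 Model Setup

Consider a finite Markov decision process with kernel $\mathsf P$, deterministic rewards and discount $\rho\in(0,1)$. The behavior policy has full support and induces an irreducible aperiodic chain, with stationary state–action law $\nu$. Write $\mathcal A^*(s)$ for the optimal actions and $V^*$ for the optimal value function.

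As verified in [1, Section 7 and Appendix H], asynchronous Q-learning satisfies Assumptions 1–3 with $\kappa=(1-\rho)\min\nu$ and

$$b(y)(s,a)=\nu(s,a)\Big[\rho\sum_{s'}\mathsf P(s'|s,a)\max_{a'\in\mathcal A^*(s')}y(s',a')-y(s,a)\Big].$$

The matrix $\Sigma$ is diagonal, with entries $\Sigma_{s,a}=\rho^2\nu(s,a)\operatorname{Var}_{\mathsf P(\cdot|s,a)}(V^*)$. The modulus $\omega$ vanishes near zero.

Fix $v\ge0$ with $v\ne0$. The problem is of Bellman type, so Corollary 2 recovers each optimal action value with error $\widetilde O(\alpha^{2/3})$, with or without ties.

A *schedule* $\pi$ is a measurable family of policies $(\pi_t)_{t\ge0}$ supported on optimal actions. Its weights $f^\pi$ and inflows $n^\pi$ are defined by $f_0=v$ and

$$\dot f_t(s,a)=n_t(s,a)-\nu(s,a)f_t(s,a),\qquad n_t(s,a)=\pi_t(a|s)\,\rho\sum_{s',a'}\nu(s',a')f_t(s',a')\mathsf P(s|s',a').\tag{6}$$

Set $\sigma(\pi)^2=\int_0^\infty f_t^\top\Sigma f_t\,dt$. For a constant schedule, this is the variance given by the usual Lyapunov equation.

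### 4.2 The Shape of the Limit

**Theorem 2 (Shape and Bias).** *For any $\Sigma$, the function $\varphi$ is convex, and*

$$\sigma_+=\max_\pi\sigma(\pi),\qquad\sigma_-=\min_\pi\sigma(\pi),\qquad\varphi(z)\ge\max(\sigma_+z,\sigma_-z).$$

*If $\sigma_+=\sigma_-$, then $v^\top Y_\infty\sim\mathcal N(0,\sigma_+^2)$. Otherwise, the mean of $v^\top Y_\infty$ strictly exceeds its median, and*

$$\mathbb E\,v^\top Y_\infty\ge\frac{\sigma_+-\sigma_-}{\sqrt{2\pi}}>0.$$

Thus an action value has $\sqrt\alpha$ bias if and only if its limiting marginal is non-Gaussian, where point masses count as Gaussian.

### 4.3 An Airy Law for the Lower Tail

For a potential $R\ge0$ on $\mathbb R^d$, define the ground-state energy

$$\mathcal E(R):=\inf\Big\{\int\big(\tfrac12\nabla\psi^\top\Sigma\nabla\psi+R\psi^2\big):\ \psi\in C_c^\infty,\ \int\psi^2=1\Big\}.$$

A schedule defines the potentials

$$R_t(y):=\sum_{s,a}n_t(s,a)\Big[\max_{a'\in\mathcal A^*(s)}y(s,a')-y(s,a)\Big]\ge0.\tag{7}$$

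**Theorem 3 (Exact Lower-Tail Correction).** *Suppose that $\Sigma\succ0$. The minimum-variance weights and inflows are unique, up to null sets of times. For the corresponding potentials, $c_{\rm Ai}:=\int_0^\infty\mathcal E(R_t)\,dt$ is finite, and*

$$\varphi(-z)=-\sigma_-z+\big(c_{\rm Ai}\,\sigma_-^{1/3}+o(1)\big)z^{-1/3},\qquad z\to\infty.$$

*Moreover, $c_{\rm Ai}>0$ if and only if, for a set of times of positive measure, two actions at the same state both have positive inflow.*

**An Explicit Case.** Suppose that every state has exactly two actions, with identical rewards, transitions and behavior probabilities, and that $v(s,1)=v(s,2)$. The tied example in the experiments of [1] has this form. Uniqueness forces $n_t(s,1)=n_t(s,2)$, so the uniform schedule is optimal. The variables then separate, giving

$$c_{\rm Ai}=|a_1'|\sum_s\Sigma_{s,1}^{1/3}\int_0^\infty n_t(s,1)^{2/3}\,dt>0.$$

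Here $a_1'\approx-1.0188$ is the first zero of the derivative of the Airy function. Theorems 2 and 3 are proved in Appendix F.

## 5 Conclusion

The steady state of a nonsmooth contractive recursion determines its fixed point at the scale on which its mean is biased. The fixed point is the common intercept of two asymptotes, and we have found the sharp rates at which they are approached. We have not shown that the stepsize exponents $4/7$ and $2/3$ are optimal over all functionals. It also remains open whether the joint law of all coordinates permits recovery without rare events.

# Appendices

## A Preliminaries

### A.1 The Response Map

**Lemma A.1.** *If $-\dot\xi_i=b(\xi_i-w)+e_i$ on $[t,T]$ for $i=1,2$, then*

$$|\xi_1(t)-\xi_2(t)|_c\le e^{-\kappa(T-t)}|\xi_1(T)-\xi_2(T)|_c+\int_t^Te^{-\kappa(s-t)}|e_1-e_2|_c\,ds.\tag{A.1}$$

*For each $w\in\mathbb B$, problem (4) has a unique solution. The map $F$ is Lipschitz and positively homogeneous. For Bellman type, $G$ is convex.*

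*Proof.* Write $b=H-\mathrm{id}$. Variation of constants and Gronwall's inequality give (A.1).

Since $b$ is 2-Lipschitz in $|\cdot|_c$, comparison with zero shows that the solution with $\xi(T)=0$ satisfies $|\xi(t)|_c\le2\int_t^\infty e^{-\kappa(s-t)}|w|_c\,ds$. By (A.1), these solutions converge locally uniformly as $T\to\infty$, and the limit solves (4). Uniqueness and the Lipschitz property also follow from (A.1). Uniqueness implies homogeneity.

For Bellman type, the Euler map $y\mapsto(1-\epsilon)y+\epsilon H(y)$ is order preserving and convex. Euler approximations of $F$ are therefore coordinatewise convex in the input. Pass to the limit for smooth compactly supported inputs, and then use density. ∎

### A.2 Poisson Sums

For real martingale differences and $p\ge2$, Rio's inequality [19] states that

$$\Big\|\sum_jD_j\Big\|_p^2\le(p-1)\sum_j\|D_j\|_p^2.\tag{A.2}$$

We apply it to vectors coordinatewise.

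**Lemma A.2.** *Let $\psi(x,\theta)$ be $\mu$-centered for each $\theta$ and uniformly Lipschitz in $\theta$. Put $\psi_*=\sup_x|\psi(x,\theta^*)|$ and $U=\max_{t\le j\le t+m}\|\theta_j-\theta^*\|_p$. Then*

$$\Big\|\sum_{j=t}^{t+m-1}\psi(x_j,\theta_j)\Big\|_p\lesssim\sqrt{pm}\,(\psi_*+U)+\alpha m(1+U).$$

*Proof.* By uniform ergodicity, $\hat\psi=\sum_{k\ge0}P^k\psi$ is uniformly Lipschitz in $\theta$, and $|\hat\psi|\lesssim\psi_*+|\theta-\theta^*|$. The $j$th summand equals

$$[\hat\psi(x_{j+1},\theta_j)-P\hat\psi(x_j,\theta_j)]+[\hat\psi(x_j,\theta_j)-\hat\psi(x_{j+1},\theta_{j+1})]+[\hat\psi(x_{j+1},\theta_{j+1})-\hat\psi(x_{j+1},\theta_j)].$$

Apply (A.2) to the first bracket and telescope the second. The third is $O(\alpha(1+|\theta_j-\theta^*|))$. ∎

We also use $\Gamma(x):=\mathbb E[\eta_1\eta_1^\top\mid x_0=x]$ and the bounded function $\hat\Gamma:=\sum_{k\ge0}P^k(\Gamma-I_r)$. They satisfy

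$$\Gamma+P\hat\Gamma-\hat\Gamma=I_r.\tag{A.3}$$

### A.3 A Weighted Energy Estimate

**Lemma A.3.** *Let $\lambda\ge1$. Let $Y$ start from $y$ at time $-T$, with noise $S\,dB$ and drift $b(\cdot)+a(t)$ at time $-t$, where $a$ is continuous. Suppose that:*

- *$R_t\ge0$ is measurable in $t$, vanishes at zero, and is $C\lambda e^{-\kappa t}$-Lipschitz in space;*
- *$V_t(y)$ is jointly locally Lipschitz, is $C\lambda$-Lipschitz in $y$, and satisfies, almost everywhere,*

$$\partial_tV\ge(b+a)\cdot\nabla V+\tfrac12\nabla V^\top\Sigma\nabla V.\tag{A.4}$$

*Then, with constants independent of $a$,*

$$\mathbb E\exp\Big(V_0(Y_0)-\frac{|Y_0|}\lambda-\int_0^TR_t(Y_{-t})dt\Big)\le C\lambda^d\exp\Big(V_T(y)+CT-\int_0^T\mathcal E(R_t)dt\Big).$$

*Proof.* For $\phi\ge0$, put $U_t(y)=\mathbb E[\phi(Y_0)e^{-\int_0^tR_s(Y_{-s})ds}\mid Y_{-t}=y]$ and $\psi_t=e^{-V_t}U_t$.

First take $\phi\in C_c^\infty$ and smooth coefficients. Then $U$ solves the Feynman–Kac equation, and $U$ and its derivatives have Gaussian decay in $y$. Integration by parts gives

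$$\frac12\frac d{dt}\int\psi^2=-\int\big(\tfrac12\nabla\psi^\top\Sigma\nabla\psi+R_t\psi^2\big)+\int\psi^2\Big[(b+a)\cdot\nabla V+\tfrac12\nabla V^\top\Sigma\nabla V-\partial_tV-\tfrac12\operatorname{div}b\Big].$$

The bracket is at most $C$. Hence

$$\|\psi_T\|_{L^2}\le e^{CT-\int_0^T\mathcal E(R_t)dt}\,\|\psi_0\|_{L^2}.\tag{A.5}$$

In general, mollify $b$, $a$ and $R$. The divergence stays bounded, and (A.4) changes by a uniformly vanishing amount. Since $\mathcal E$ is concave and translation invariant, the energy of the mollified potential is at least the corresponding time average of $\mathcal E(R_t)$. The paths and potential integrals converge. Fatou's lemma therefore preserves (A.5), and extends it to continuous $\phi\ge0$.

Take $\phi(y)=e^{V_0(y)-|y|/\lambda}$, so that $\|\psi_0\|_{L^2}=C\lambda^{d/2}$. Solutions driven by the same noise contract, so $\log\psi_T$ is $C\lambda$-Lipschitz. Integrating over a ball of radius $1/\lambda$ gives $\psi_T(y)\le C\lambda^{d/2}\|\psi_T\|_{L^2}$. ∎

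## B Proof of Proposition 2

Write $\zeta_j=\widetilde{\mathcal T}(x_j,\theta_j)-\mathcal T(\theta_j)$.

**Moments.** We first show that

$$\|Y_\infty^{(\alpha)}\|_p\le C\sqrt p,\qquad2\le p\le c/\alpha.\tag{B.1}$$

Start (1) from a deterministic state. Put $u_t=\theta_t-\theta^*$, $N=\lceil1/\alpha\rceil$ and $Z_m=\alpha\sum_{j=t}^{t+m-1}\zeta_j$. Contraction gives

$$|u_{t+m+1}-Z_{m+1}|_c\le(1-\kappa\alpha)|u_{t+m}-Z_m|_c+2\alpha|Z_m|_c.$$

Over $N$ steps, $1+|u_j|$ grows by at most a constant factor. Lemma A.2 thus gives $\|Z_m\|_p\lesssim\sqrt{\alpha p}\,(1+\|u_t\|_p)$ for $m\le N$. Computing moments in $|\cdot|_c$, we obtain

$$\|u_{t+N}\|_p\le(e^{-\kappa}+C\sqrt{\alpha p})\|u_t\|_p+C\sqrt{\alpha p}.$$

For small $\alpha p$, it follows that $\limsup_k\|u_{kN}\|_p\le C\sqrt{\alpha p}$ from every starting state. Under the invariant law, apply reverse Fatou to the conditional expectations of $|u_{kN}|^p\wedge M$, and let $M\to\infty$. This proves (B.1).

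**Pathwise comparison.** Return to the stationary process, and put $y_j=u_j/\sqrt\alpha$. Then

$$y_{j+1}=y_j+\alpha\big(b(y_j)+\epsilon_j\big)+\sqrt\alpha\zeta_j,\qquad|\epsilon_j|_c\le|y_j|_c\,\omega(\sqrt\alpha|y_j|_c).$$

On $((k-1)\alpha,k\alpha]$, set $w(t)=\sqrt\alpha\sum_{j=-k}^{-1}\zeta_j$, with $w(0)=0$. Let $\xi$ interpolate linearly between the values $\xi(k\alpha)=y_{-k}+w(k\alpha)$. On this interval,

$$-\dot\xi=b(y_{-k})+\epsilon_{-k},\qquad|\xi-w-y_{-k}|_c\le2\alpha|y_{-k}|_c.$$

The expectation of $|\xi(k\alpha)|$ grows at most linearly in $k$. Letting $T\to\infty$ in (A.1) therefore gives

$$|y_0-F(w)|\lesssim\alpha\sum_{k\ge1}e^{-\kappa\alpha k}\big(|\epsilon_{-k}|+\alpha|y_{-k}|\big).\tag{B.2}$$

The sum $\sum_{j=-k}^{-1}h(x_j)$ differs from $S\sum_{j=-k+1}^0\eta_j$ by a bounded term. Apply Lemma A.2 to $\psi=\widetilde{\mathcal T}-\mathcal T-h$, for which $\psi_*=0$. Together with (B.1), this gives $\|w(t)-SW_\alpha(t)\|_p\lesssim\sqrt\alpha\,p(1+t)$. Hence

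$$\|F(w)-F(SW_\alpha)\|_p\lesssim\sqrt\alpha\,p.$$

Take $p=4z^2$. By Markov's inequality, this difference and the $\alpha|y_{-k}|$ part of (B.2) are $O(\sqrt\alpha z^2)$ outside an event of probability $2e^{-p}$.

For $C_0$ large, (B.1) gives $\mathbb E[|y_j|_c;\,|y_j|_c>C_0z]\le C_0ze^{-p}$. Also,

$$|\epsilon_j|_c\le C_0z\,\omega(C_0\sqrt\alpha z)+2|y_j|_c\mathbf 1\{|y_j|_c>C_0z\}.$$

The contribution of the last term to (B.2) exceeds $1/z$ with probability at most $Cz^2e^{-p}$. This proves the tail estimate.

**The limit.** Letting $\alpha\downarrow0$ and then $z\to\infty$ shows that $y_0-F(SW_\alpha)\to0$ in probability. The functional central limit theorem for stationary ergodic martingale differences gives $W_\alpha\Rightarrow B$ on bounded intervals. The bound $\mathbb E|W_\alpha(t)|\lesssim\sqrt{1+t}$ extends this convergence to $\mathbb B$. Continuity of $F$ and (B.1) complete the proof. ∎

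## C Proof of Proposition 3

If $\sigma_+=0$, then $G\le0$ by (5) and the density of $\mathcal I(L^2)$ in $\mathbb B$. Assume that $\sigma_+>0$, and set

$$\lambda=z/\sigma_+,\qquad N=\lceil2\log z/(\kappa\alpha)\rceil,\qquad\varepsilon=\sqrt\alpha z,\qquad\beta_j=e^{-\kappa\alpha|j|}.$$

**The diffusion.** Let $Y^y$ solve $dY=b(Y)dt+S\,dB$ from $y$, and define

$$\Lambda_k(y)=\log\mathbb E\exp\big(\lambda v^\top Y^y_{\alpha k}-|Y^y_{\alpha k}|/\lambda\big).$$

By contraction, $\Lambda_k$ is $Cz\beta_k$-Lipschitz. Consider the value function

$$V_t(y)=\sup_u\Big\{\lambda v^\top y_u(t)-\tfrac12\int_0^t|u|^2\Big\},\qquad\dot y_u=b(y_u)+Su,\quad y_u(0)=y.$$

It is $C\lambda$-Lipschitz in $y$. Dynamic programming shows that it is locally Lipschitz in $t$. Testing constant controls over short intervals gives (A.4), with $a=0$, at each point of differentiability.

By homogeneity, $V_t(0)\le\sup_{m\ge0}(\lambda\sigma_+m-m^2/2)=z^2/2$. Lemma A.3 with $R=0$ yields

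$$\Lambda_N(0)\le z^2/2+C\log z.\tag{C.1}$$

**Mollification.** Let $\bar\Lambda_k$ be the convolution of $\Lambda_k$ with a standard mollifier of radius $1/z$. Then

$$|\bar\Lambda_k-\Lambda_k|\le C,\qquad|\nabla^i\bar\Lambda_k|\le C\beta_kz^i\quad(i=1,2,3).\tag{C.2}$$

Let $\Theta$ be the time-$\alpha$ flow of $b$, and put $B^*=\sup_{t\le\alpha}|B_t|$. For $|a|\le1/z$, Gronwall's inequality gives

$$|Y_\alpha^{y+a}-\Theta y-a-SB_\alpha|\lesssim\alpha(z^{-1}+B^*).$$

The Markov property then implies

$$\Lambda_{k+1}(y+a)\ge\log\mathbb E\exp\big(\Lambda_k(\Theta y+a+SB_\alpha)-C\alpha\beta_k(1+zB^*)\big).$$

Average over $a$ with the mollifier. Since $X\mapsto\log\mathbb Ee^X$ is convex, the same inequality holds with $\bar\Lambda$ in place of $\Lambda$ and with $a=0$. Taylor expansion using (C.2) gives

$$\bar\Lambda_{k+1}(y)\ge\bar\Lambda_k(\Theta y)+\tfrac12\operatorname{tr}M_k(y)-C\beta_k(\varepsilon^3+\alpha),\tag{C.3}$$

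where

$$M_k(y):=\alpha S^\top\big(\nabla^2\bar\Lambda_k+\nabla\bar\Lambda_k\nabla\bar\Lambda_k^\top\big)(\Theta y)\,S=O(\beta_k\varepsilon^2).$$

**Transfer to Markovian noise.** Define $\hat y_{-N}=0$ and $\hat y_j=\Theta\hat y_{j-1}+\sqrt\alpha S\eta_j$ for $-N<j\le0$. Put $\tilde M_j=M_{|j|}(\hat y_{j-1})$ and

$$X_j=\bar\Lambda_{|j|}(\hat y_j)-\bar\Lambda_{|j|+1}(\hat y_{j-1})+\tfrac12\operatorname{tr}\big[\tilde M_j\big(\hat\Gamma(x_j)-\hat\Gamma(x_{j-1})\big)\big].$$

Expand $e^{X_j}$ around $\Theta\hat y_{j-1}$. The first-order term is conditionally centered. By (A.3), the second-order terms have conditional mean $\frac12\operatorname{tr}\tilde M_j$. The remainder is $O(\beta_j\varepsilon^3)$. Thus (C.3) gives

$$\log\mathbb E[e^{X_j}\mid\mathcal F_{j-1}]\le C\beta_j(\varepsilon^3+\alpha).\tag{C.4}$$

We next bound the sum of the trace terms. Contraction gives $|\hat y_j|\le C/\sqrt\alpha$, and hence $|\hat y_j-\hat y_{j-1}|\lesssim\sqrt\alpha$. For $|y|\lesssim\alpha^{-1/2}$, we have $|Y^y_\alpha-y|\lesssim\sqrt\alpha+B^*$, so $|\Lambda_{k+1}(y)-\Lambda_k(y)|\lesssim\beta_k\varepsilon$. On this region,

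$$|\nabla^i(\bar\Lambda_{k+1}-\bar\Lambda_k)|\lesssim\beta_k\varepsilon z^i\qquad(i=1,2).$$

These estimates and (C.2) imply $|\tilde M_{j+1}-\tilde M_j|\lesssim\beta_j\varepsilon^3$. Summation by parts bounds the total trace term, pathwise, by $C(\varepsilon^2+\varepsilon^3/\alpha)$.

Iterating (C.4), and using (C.1) and (C.2), now gives

$$\log\mathbb E\exp\big(\lambda v^\top\hat y_0-|\hat y_0|/\lambda\big)\le z^2/2+Cz\delta_1(z).\tag{C.5}$$

Finally, $\hat y_0=F(SW_\alpha(\cdot\wedge\alpha N))$. Apply (A.2) with $p=z^2$. Outside an event of probability $2e^{-z^2}$, we obtain $|\hat y_0|\le Cz$ and $|\hat y_0-F(SW_\alpha)|\le C/z$. Markov's inequality and (C.5) give

$$\mathbb P\big(G(W_\alpha)>\sigma_+z+C'\delta_1\big)\le2e^{-z^2}+\exp\big(-z^2/2-(C'/\sigma_+-C)z\delta_1\big).$$

Since $z\delta_1\ge\log z$, a sufficiently large $C'$ proves the proposition. ∎

## D Proof of Proposition 4

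### D.1 The Optimal Path

If $\sigma_+=0$, set $f=0$. Otherwise, compactness of $\mathcal I:L^2\to\mathbb B$ gives a maximizer $f$ in (5), with $\|f\|_{L^2}=1$. For $u\in L^2$ and $\epsilon>0$,

$$\sigma_+-C\epsilon\|\mathcal Iu\|_{\mathbb B}\le G(\mathcal I(f+\epsilon u))\le\sigma_+\|f+\epsilon u\|_{L^2}.$$

Letting $\epsilon\downarrow0$ for both $u$ and $-u$ gives $|\langle f,u\rangle|\lesssim\|\mathcal Iu\|_{\mathbb B}$. By $L^1$–$L^\infty$ duality, $f(t)=\int_t^\infty g$ for some $g$ with $|g(t)|\lesssim e^{-\kappa t}$. Hence

$$|f(t)|+|\dot f(t)|\lesssim e^{-\kappa t}.\tag{D.1}$$

Write $f_j=f(\alpha|j|)$, and retain $\beta_j=e^{-\kappa\alpha|j|}$.

### D.2 A Controlled Change of Measure

Sums below run over $-N<j\le0$, with $N$ chosen later. For predictable $u_j$, define

$$\frac{d\mathbb Q}{d\mathbb P}=\prod_j\frac{e^{\sqrt\alpha u_j^\top\eta_j}}{\mathbb E[e^{\sqrt\alpha u_j^\top\eta_j}\mid\mathcal F_{j-1}]},\qquad m_j=\eta_j-\mathbb E_{\mathbb Q}[\eta_j\mid\mathcal F_{j-1}].$$

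The $m_j$ are uniformly bounded $\mathbb Q$-martingale differences. The construction is recursive, so $u_j$ may depend on earlier $m_i$. In the rest of this appendix, moments are taken under $\mathbb Q$, and $O_1(a)$ denotes a variable with $L^1$ norm $O(a)$.

**Lemma D.1.** *Suppose that $\|u_j\|_4\lesssim z\beta_j^{1/2}$ and $\|u_{j+1}-u_j\|_2\lesssim\sqrt\alpha z^2\beta_j^{1/2}$. Then*

$$\log\frac{d\mathbb Q}{d\mathbb P}=\sqrt\alpha\sum u_j^\top m_j+\frac\alpha2\sum|u_j|^2+O_1(\sqrt\alpha z^3).$$

*For deterministic vectors $c_j$ whose size and total variation are $O(1)$,*

$$\sqrt\alpha\sum c_j^\top\eta_j=\sum c_j^\top(\sqrt\alpha m_j+\alpha u_j)+O_1(\sqrt\alpha z^2).$$

*Proof.* Since $\eta_j$ is bounded, its conditional cumulant generating function has uniformly bounded third derivatives. Its value and gradient at $\sqrt\alpha u_j$ are therefore

$$\tfrac\alpha2u_j^\top\Gamma(x_{j-1})u_j+O(\alpha^{3/2}|u_j|^3),\qquad\sqrt\alpha\,\Gamma(x_{j-1})u_j+O(\alpha|u_j|^2).$$

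The remainders contribute the stated orders. It remains to replace $\Gamma$ by $I_r$. By (A.3),

$$\Gamma(x_{j-1})-I_r=\hat\Gamma(x_{j-1})-\hat\Gamma(x_j)+D_j+O(\sqrt\alpha|u_j|),$$

where the $D_j$ are bounded $\mathbb Q$-martingale differences. For predictable matrices $A_j$, summation by parts bounds the $L^1$ norm of $\sum\operatorname{tr}[A_j(\Gamma(x_{j-1})-I_r)]$ by a constant times

$$\max_j\|A_j\|_1+\sum\|A_{j+1}-A_j\|_1+\Big(\sum\|A_j\|_2^2\Big)^{1/2}+\sqrt\alpha\sum\|A_j\|_2\|u_j\|_2.$$

This is $O(\sqrt\alpha z^3)$ for $A_j=\alpha u_ju_j^\top$, and $O(\sqrt\alpha z^2)$ for $A_j=\alpha u_jc_j^\top$. ∎

We use controls of the form $u_j=zf_j-k_j$. Define

$$e_j=\sum_{-N<i\le j}(\sqrt\alpha m_i-\alpha k_i),\qquad Z=\sum f_j^\top(e_j-e_{j-1}),\qquad J=\alpha\sum\|k_j\|_2^2.$$

The main part of the log-likelihood in Lemma D.1 equals

$$\frac{\alpha z^2}2\sum|f_j|^2+zZ-\sqrt\alpha\sum k_j^\top m_j+\frac\alpha2\sum|k_j|^2.$$

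By (D.1), $\alpha\sum|f_j|^2\le1+C\alpha$. Consequently,

$$\Big\|\Big(\log\frac{d\mathbb Q}{d\mathbb P}-\frac{z^2}2\Big)^+\Big\|_1\lesssim1+J+z\|Z\|_1+\sqrt\alpha z^3.\tag{D.2}$$

### D.3 Two Feedback Rules

**General operators.** Put $\ell_j=z^{2/3}\beta_j$, and let $N$ be the number of $j\le0$ with $\ell_j\ge1$. Choose $k_j=\ell_je_{j-1}$, so that

$$e_j=(1-\alpha\ell_j)e_{j-1}+\sqrt\alpha m_j.$$

By (A.2), $\|e_j\|_4^2\lesssim a_j$, where $a_{-N}=0$ and $a_j=(1-\alpha\ell_j)^2a_{j-1}+\alpha$. Since $0\le(1-\alpha\ell_j)e^{\kappa\alpha}\le1$, induction gives $a_j\le1/\ell_j$.

It follows that $\|k_j\|_4\lesssim\ell_j^{1/2}$ and $\|k_{j+1}-k_j\|_2\lesssim\sqrt\alpha\,\ell_j$. Thus Lemma D.1 applies, and $J\lesssim z^{2/3}$. Summation by parts and (D.1) give $\|Z\|_1\lesssim z^{-1/3}$. The right side of (D.2) is therefore $O(z\delta_2)$.

For $t\in((i-1)\alpha,i\alpha]$ with $i\le N$, Lemma D.1 gives

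$$W_\alpha(t)-z\mathcal If(t)=e_0-e_{-i}+O_1(\sqrt\alpha z^2)=O_1(\delta_2e^{\kappa t/2}).$$

Beyond $\alpha N$, the increments of $W_\alpha$ have their original law, and $e^{-\kappa\alpha N}\le z^{-2/3}$. This part contributes at most $Cz^{-2/3}(\delta_2+1+z^{1/3})$ to the expected $\mathbb B$-norm. Hence $\|W_\alpha-z\mathcal If\|_{\mathbb B}=O_1(\delta_2)$, and

$$G(W_\alpha)=\sigma_+z+O_1(\delta_2).$$

**Bellman type.** Now $G$ is sublinear. By Hahn–Banach, it dominates a continuous linear functional that agrees with it at $\mathcal If$. By (5), this functional takes the value $\sigma_+\langle f,u\rangle$ at every $\mathcal Iu$. Density then gives

$$G(W_\alpha)\ge\sigma_+\sqrt\alpha\sum_{j\le0}f_j^\top\eta_j.\tag{D.3}$$

It suffices to steer this one linear statistic. Take $N=\lceil2\log z/(\kappa\alpha)\rceil$, and set

$$\tau_j=z^{-2}+\alpha\sum_{j<i\le0}|f_i|^2,\qquad\chi_j=\sqrt\alpha\sum_{-N<i\le j}\frac{f_i^\top m_i}{\tau_i},\qquad k_j=f_j\chi_{j-1}.$$

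Then $f_j^\top(e_j-e_{j-1})=\tau_j\chi_j-\tau_{j-1}\chi_{j-1}$, so $Z=z^{-2}\chi_0$.

Since $\tau_{j-1}\lesssim\tau_j$, inequality (A.2) gives $\|\chi_j\|_4^2\lesssim1/\tau_j\le z^2$. Also, $|\chi_j-\chi_{j-1}|\lesssim\sqrt\alpha z^2$. Lemma D.1 therefore applies, with

$$\|Z\|_1\lesssim z^{-1},\qquad J\lesssim\sum\frac{\tau_{j-1}-\tau_j}{\tau_{j-1}}\lesssim\log z.$$

Thus (D.2) is $O(z\delta_1)$. The terms $j\le-N$ in (D.3) contribute $O_1(z^{-2})$. Lemma D.1 with $c_j=f_j$ shows that the right side of (D.3) is $\sigma_+z+O_1(\delta_1)$.

**Conclusion.** Let $\delta=\delta_2$ in the first case and $\delta=\delta_1$ in the second. By Markov's inequality, with $\mathbb Q$-probability at least $1/2$, both

$$G(W_\alpha)\ge\sigma_+z-C\delta\qquad\text{and}\qquad\log\frac{d\mathbb Q}{d\mathbb P}\le\frac{z^2}2+Cz\delta$$

hold. Therefore

$$\mathbb P\big(G(W_\alpha)\ge\sigma_+z-C\delta(z)\big)\ge\tfrac12e^{-z^2/2-Cz\delta(z)}.$$

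Apply this at $z'=z-C'\delta(z)$, with $C'$ large. After narrowing the admissible range, $z'\ge z/2$ and $\delta(z')\le2\delta(z)$. The resulting probability is at least $\frac12e^{-z^2/2}\ge2\bar\Phi(z)$. ∎

## E Details Omitted from Section 3

**Proof of Proposition 1.** For $0\le a\le1/2$, take $\mathcal T(\theta)=(a\theta_2^+,0)$ and $v=(1,0)$. Use additive i.i.d. noise with independent coordinates, each uniform on $\{\pm\sqrt2\}$. Then

$$v^\top Y_\infty=Z+a\Xi,\qquad\Xi=\int_0^\infty e^{-t}O_t^+\,dt,$$

where $Z$ is standard normal and $O$ is an independent stationary Ornstein–Uhlenbeck process of variance one. The variable $\Xi$ is sub-Gaussian, with mean $m=(2\pi)^{-1/2}$.

We have $|\Phi''(x-s)|\le(|x|+|s|)e^{|xs|}\Phi'(x)$. For $az\le1$ and $|x|\le2z$, Taylor expansion gives

$$\big|\mathbb E\,\Phi(x-a(\Xi-m))-\Phi(x)\big|\le Ca^2z\,\Phi'(x).$$

On this range, $\Phi'$ changes by a bounded factor over intervals of length $1/z$. For small $az$, inversion therefore yields

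$$\sup_{|\zeta|\le z}|\varphi(\zeta)-\zeta-am|\le Ca^2z.$$

Stability implies $\Psi(\mathcal L(Z+a\Xi))-\Psi(\mathcal L(Z))\ge am-CKa^2z$. Choose $a=c/(Kz)$. Then one of the two values has absolute value at least $am/4$.

Both laws have positive continuous densities, so $\varphi_\alpha\to\varphi$ uniformly on $[-z,z]$. Stability and equivariance finish the proof. ∎

**Sharpness of $\log z/z$.** Take $\mathcal T(\theta)=(0,0,\frac12|(\theta_1,\theta_2)|)$ and $v=(0,0,1)$, with independent additive signs in the first two coordinates.

The response to a control $u$ is at most $\frac12\int te^{-t}|u(t)|\,dt$, with equality when $u$ has a fixed direction. Thus $\sigma_+=1/4$. The triangle inequality gives

$$v^\top Y_\infty\ge\tfrac12\Big|\int_0^\infty te^{-t}\,dB_t\Big|.$$

The right side exceeds $x/4$ with probability $e^{-x^2/2}$. Hence

$$\varphi(z)\ge\tfrac14\sqrt{-2\log\bar\Phi(z)}=\sigma_+\Big(z+(1+o(1))\frac{\log z}z\Big).$$

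**Sharpness of $\sqrt\alpha z^2$.** Take i.i.d. signs $x_t$ and $\widetilde{\mathcal T}(x,\theta)=(x,x\theta_1)$. Then $\mathcal T=0$, and $\sigma_+=0$ for $v=(0,1)$.

One step maps $D=2(1-\alpha)\theta_2-\theta_1^2+\alpha$ to $(1-\alpha)(D+\alpha\theta_1^2)$. Hence $D\ge0$ in stationarity. In scaled coordinates,

$$Y_2\ge\frac{\sqrt\alpha\,(Y_1^2-1)}{2(1-\alpha)}.$$

By Theorem 1, the $\Phi(z)$-quantile of $Y_1$ is at least $z/2$ for admissible $z$. That of $Y_2$ is therefore at least $c\sqrt\alpha z^2$.

## F Details Omitted from Section 4

### F.1 Proof of Theorem 2

Equation (6) preserves nonnegativity. Summing it over $(s,a)$ gives $|f_t|+|n_t|\lesssim e^{-\kappa t}$.

The pairs $(f,n)$ arising from schedules are described by linear constraints. The first equation in (6) holds, the second holds after summing over $a$, and $n\ge0$ is supported on optimal actions. Hence the set of weights $f^\pi$ is convex. It is compact in $L^2$, by Arzelà–Ascoli and weak compactness of the inflows.

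Equations (6) and (7) give $f_t^\top b(y)=\dot f_t^\top y+R_t(y)$. Differentiating $f_t^\top\xi_w(t)$ and integrating, we obtain

$$v^\top F(w)=-\int_0^\infty\dot f_t^\top w(t)\,dt+\int_0^\infty R_t(y_w(t))\,dt.\tag{F.1}$$

The last term is nonnegative, and it vanishes for a schedule that is greedy for $y_w$. Thus

$$G(\mathcal Iu)=\max_\pi\langle S^\top f^\pi,u\rangle.$$

Maximizing over the unit ball gives the formula for $\sigma_+$. Projecting the origin onto the convex set $\{S^\top f^\pi\}$ gives the formula for $\sigma_-$. With $w=SB$, identity (F.1) shows that $v^\top Y_\infty$ dominates a centered Gaussian of variance $\sigma(\pi)^2$, for every $\pi$. Hence $\varphi(z)\ge\sigma_\pm z$.

Ehrhard's inequality [14] states that, for a Gaussian measure $\mathsf g$, the map $A\mapsto\Phi^{-1}(\mathsf g(A))$ is concave under Minkowski combinations of convex sets. Apply it to the sublevel sets of the convex function $G$. It shows that

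$$\{(z,x):z\le\Phi^{-1}(\mathbb P(G(B)\le x))\}$$

is convex. This set is the epigraph of $\varphi$.

If $\sigma_+=\sigma_-$, the convex function $\varphi(z)-\sigma_+z$ tends to zero at both ends, and therefore vanishes. Otherwise, $\varphi$ is not affine. For a standard normal $Z$, strict Jensen's inequality gives $\mathbb E\varphi(Z)>\varphi(0)$. Finally,

$$\mathbb E\varphi(Z)\ge\mathbb E\max(\sigma_+Z,\sigma_-Z)=\frac{\sigma_+-\sigma_-}{\sqrt{2\pi}}.\qquad∎$$

### F.2 Proof of Theorem 3

Strict convexity makes the minimizing $f$ unique, and (6) then determines $n$. Also, $\sigma_->0$ because $f_0=v\ne0$.

Rescaling test functions gives $\mathcal E(\lambda R_t)=\lambda^{2/3}\mathcal E(R_t)$. In particular, $\mathcal E(R_t)\lesssim e^{-2\kappa t/3}$, so $c_{\rm Ai}$ is finite. We will prove that

$$\mathcal Z(\lambda):=e^{-\lambda^2\sigma_-^2/2}\,\mathbb Ee^{-\lambda v^\top Y_\infty}=\exp\big(-(c_{\rm Ai}+o(1))\lambda^{2/3}\big),\qquad\lambda\to\infty.\tag{F.2}$$

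Put $w^*=-\mathcal I(\Sigma f)$, $y^*=y_{w^*}$ and $y^\lambda=y_{SB+\lambda w^*}$. By (F.1) and the Cameron–Martin formula,

$$\mathcal Z(\lambda)=\mathbb E\exp\Big(-\lambda\int_0^\infty R_t(y^\lambda(t))\,dt\Big).$$

Read in decreasing $t$, the process $y^\lambda$ is a diffusion with drift $b-\lambda\Sigma f_t$.

**Upper bound on $\mathcal Z$.** Fix $T$, discard the integral over $t>T$, and condition on $y^\lambda(T)$. Apply Lemma A.3 with $V=0$ and potential $\lambda R_t$.

We have $|y^\lambda(0)|\lesssim\lambda+\|B\|_{\mathbb B}$. The factor $e^{-|y^\lambda(0)|/\lambda}$ is therefore bounded below outside an event of probability $Ce^{-c\lambda^2}$. Thus

$$\mathcal Z(\lambda)\le C\lambda^d\exp\Big(CT-\lambda^{2/3}\int_0^T\mathcal E(R_t)\,dt\Big)+Ce^{-c\lambda^2}.$$

Let $\lambda\to\infty$ and then $T\to\infty$.

**Lower bound on $\mathcal Z$.** The projection inequality gives $\int(f^\pi_t)^\top\Sigma f_t\,dt\ge\sigma_-^2$ for every $\pi$. Hence $v^\top F(w^*)=-\sigma_-^2$. By (F.1), $R_t(y^*(t))=0$ for almost every $t$.

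Set $X_t=y^\lambda(t)-\lambda y^*(t)$. Sublinearity gives $R_t(y^\lambda(t))\le R_t(X_t)$. Read in decreasing $t$, the process $X$ has noise $S\,dB$ and a Lipschitz drift bounded by $C|X|$. The Lipschitz property of $F$ gives $\sup_t\mathbb E|X_t|^2\le C$.

Fix $T$, and put $T_\lambda=\kappa^{-1}\log\lambda$. Since $\Sigma\succ0$, Girsanov's theorem lets us prescribe a new Lipschitz drift on $0\le t\le T_\lambda$. For the resulting law $\mathbb Q$, Jensen's inequality gives

$$-\log\mathcal Z(\lambda)\le\lambda\,\mathbb E_{\mathbb Q}\int_0^\infty R_t(X_t)\,dt+\frac12\mathbb E_{\mathbb Q}\int_0^{T_\lambda}|S^{-1}(\text{new drift}-\text{old drift})|^2dt.\tag{F.3}$$

We treat three ranges of $t$, in the order in which the process visits them.

*The range $t>T_\lambda$.* This contributes $O(1)$, because $\lambda e^{-\kappa T_\lambda}=1$.

*The range $T\le t\le T_\lambda$.* Use the drift $-\ell_tX$, where $\ell_t=(\lambda e^{-\kappa t})^{2/3}\ge1$. By Itô's formula, $a_t=\ell_t\mathbb E_{\mathbb Q}|X_t|^2$ satisfies $-\dot a_t\le\ell_t(\operatorname{tr}\Sigma-a_t)$. Hence $\mathbb E_{\mathbb Q}|X_t|^2\lesssim1/\ell_t$. The contribution to (F.3) is at most

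$$C\int_T^{T_\lambda}\ell_t\,dt\le C\lambda^{2/3}e^{-2\kappa T/3}.$$

*The range $0\le t\le T$.* Take a dyadic partition. On each interval $I$, let $\bar R_I$ be the time average of $R_t$. Choose a smooth positive $\psi_I$, with $\int\psi_I^2=1$, whose energy for $\bar R_I$ is at most $\mathcal E(\bar R_I)+\epsilon$.

We may take $\psi_I^2$ proportional to the standard Gaussian density outside a compact set. To do so, mix the square of a compactly supported near-minimizer with a small multiple of that density, and use convexity of the energy in $\psi^2$.

On $I$, prescribe the drift $\lambda^{1/3}\Sigma(\nabla\log\psi_I)(\lambda^{1/3}X)$. Then $\lambda^{1/3}X$ is a fixed elliptic diffusion with invariant density $\psi_I^2$, run at speed $\lambda^{2/3}$. Its drift is $-\Sigma x/2$ outside a compact set, so $1+|x|^2$ satisfies a geometric drift condition. By [20, Theorem 6.1], expectations of functions bounded by $1+|x|^2$ converge exponentially fast, uniformly over initial laws with bounded second moment.

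The rescaled initial second moments are bounded uniformly in $\lambda$, successively on all the intervals. The old drift is $O(\lambda^{-1/3})$ in $L^2$, and changes the cost by $O(1)$. By dominated convergence, the contribution of $I$ to (F.3), divided by $\lambda^{2/3}$, tends to

$$|I|\int\big(\tfrac12\nabla\psi_I^\top\Sigma\nabla\psi_I+\bar R_I\psi_I^2\big)\le|I|\big(\mathcal E(\bar R_I)+\epsilon\big).$$

As the partition is refined, the averaged inflows converge almost everywhere. The energy is an infimum of affine functions of the inflows, so it is upper semicontinuous. It is also bounded on bounded sets. Therefore

$$\limsup\sum_I|I|\,\mathcal E(\bar R_I)\le\int_0^T\mathcal E(R_t)\,dt.$$

Letting $\epsilon\downarrow0$ and $T\to\infty$ proves (F.2).

**From moments to quantiles.** By Theorem 2 and Corollary 1, $g(z):=\varphi(-z)+\sigma_-z$ is nonnegative and convex, and tends to zero as $z\to\infty$. It is therefore nonincreasing. For a standard normal $Z$, a Gaussian shift gives $\mathcal Z(\lambda)=\mathbb Ee^{-\lambda g(Z+\lambda\sigma_-)}$. Hence

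$$\tfrac12e^{-\lambda g(\lambda\sigma_-)}\le\mathcal Z(\lambda)\le e^{-\lambda g(\lambda\sigma_-+\sqrt\lambda)}+e^{-\lambda/2}.$$

Together with (F.2), these inequalities imply $z^{1/3}g(z)\to c_{\rm Ai}\sigma_-^{1/3}$.

**Positivity.** If each state has at most one positive inflow at time $t$, then $R_t$ vanishes on a nonempty open cone. This cone contains arbitrarily large balls, so $\mathcal E(R_t)=0$.

Otherwise, $R_t(y)\ge m|y(s,a)-y(s,a')|$ for some $m>0$ and $a\ne a'$. The ground-state energy of $-d^2/dx^2+|x|$ on $\mathbb R$ is $|a_1'|$, with eigenfunction $\operatorname{Ai}(|x|+a_1')$. A linear change of variables gives

$$\mathcal E(R_t)\ge|a_1'|\Big(\frac{\Sigma_{s,a}+\Sigma_{s,a'}}2\Big)^{1/3}m^{2/3}>0.$$

This proves the last assertion of Theorem 3. In the explicit case of Section 4.3, the action differences at distinct states are separate variables, so these energies add and give the stated formula. ∎
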